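\documentclass{article}
\usepackage[letterpaper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Eg}[Thm]{Example}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\cl}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Conditional Dependence of Poisson Projections\\ under Arbitrary Mean Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bai and Routh proved that conditional independence under an explosive measure on a punctured product space is equivalent to conditional independence of the coordinate projections of a Poisson point process. We remove the puncture, the localization and the explosiveness condition, and sharpen the equivalence to two exact identities. For every $s$-finite mean measure on a product of Borel spaces, we determine which realizations of one projection make the others independent, and we compute the conditional maximal correlation. For exponent measures this gives a zero--one law: when conditional independence fails, it fails given almost every realization. We also determine the conditional Brascamp--Lieb exponents of the projections. Finally, we extend the characterization to product ideals of every order, a problem left open by Bai and Routh, under conditions that cannot be dropped.
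\end{abstract}

\section{Introduction and overview of results}\label{Sec:intro}

Let $V=\{1,\dots,d\}$, and let $\Lambda$ be a Borel measure on $\R^V\setminus\{0_V\}$ that is finite on sets bounded away from the origin. Building on \cite{EH}, Engelke, Ivanovs and Strokorb introduced the following notion. Throughout, $P_R=\Lambda(\cdot\cap R)/\Lambda(R)$ when $0<\Lambda(R)<\infty$.

\begin{Def}[{\cite[Definition 3.1]{EIS}}]\label{Def:EIS}
For a partition $A,B,C$ of $V$, write $A\perp B\mid C$ if $Y_A\perp Y_B\mid Y_C$ for $Y\sim P_R$, whenever $R=\prod_vR_v$ has positive mass and is bounded away from the origin. For other disjoint triples, use the marginal of $\Lambda$ on $\R^{A\cup B\cup C}\setminus\{0\}$.
\end{Def}

Much of the theory of this relation requires the explosiveness condition
\begin{equation}\label{eq:E1}
\Lambda(y_v\ne0,\ y_J=0_J)\in\{0,\infty\},\qquad J\subset V,\ v\notin J .
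\end{equation}
Let $\xi$ be a Poisson point process with mean measure $\Lambda$, and let $\xi_J=\xi(y_J\in\cdot)$. Bai and Routh \cite[Theorem 1.2]{BR} proved that, under \eqref{eq:E1},
\begin{equation}\label{eq:BR}
A\perp B\mid C\quad\Longleftrightarrow\quad \xi_A\perp\xi_B\mid\xi_C .
\end{equation}
They extended \eqref{eq:BR} to punctured products of Borel spaces \cite[Theorem 4.5]{BR}, and raised the problem of treating other product localizations \cite[Remark 4.9]{BR}. An earlier counterpart for L\'evy processes, whose jumps carry time marks, is in \cite{EIT}.

Our purpose is to free \eqref{eq:BR} of its hypotheses and to describe what happens when its two sides fail. Let $\Lambda$ now be \emph{any} $s$-finite measure on a product $E_A\times E_B\times E_C$ of Borel spaces. Each factor splits as $E_J=E_J^\sigma\cup E_J^\infty$, where the marginal $\Lambda_J$ is $\sigma$-finite on $E_J^\sigma$ and takes only the values $0$ and $\infty$ on $E_J^\infty$. Write $\bar y_J$ for $y_J$ with $E_J^\infty$ collapsed to one point $\partial$. For $z\in E_C^\sigma$, let $K_z$ be the conditional law of $(\bar y_A,\bar y_B)$ given $y_C=z$. Let $M$ be the image under $(\bar y_A,\bar y_B)$ of the restriction of $\Lambda$ to $\{y_C\in E_C^\infty\}$. Put
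\[
D=\{z\in E_C^\sigma: K_z\text{ is not a product measure}\},\qquad
\gamma=\Lambda(E_A^\sigma\times E_B^\sigma\times E_C^\infty).
\]

The \emph{conditional maximal correlation} $\rho(W_1,W_2\mid W_0)$ is the least $r\ge0$ such that
\begin{equation}\label{eq:rho}
\Cov(G_1,G_2\mid W_0)^2\le r^2\,\Var(G_1\mid W_0)\Var(G_2\mid W_0)\quad\text{a.s.}
\end{equation}
for all bounded measurable functions $G_j$ of $W_j$; see \cite[Section 3.1]{Pey}. It vanishes exactly when $W_1\perp W_2\mid W_0$. Let $\rho(K_z)$ be the unconditional maximal correlation of the two coordinates under $K_z$. Let $\rho_M$ be the least $r\ge0$ such that
\[
\Big|\int f_1(x_1)f_2(x_2)\,M(dx)\Big|\le r\,\|f_1(x_1)\|_{L^2(M)}\|f_2(x_2)\|_{L^2(M)}
\]
for all square-integrable $f_1,f_2$ that vanish at $\partial$.

\begin{Thm}\label{Thm:intro}
Let $\Lambda$ be an arbitrary $s$-finite measure on $E_A\times E_B\times E_C$, and let $\cl I$ be the event that $\xi_A$ and $\xi_B$ are independent under $\mathbb P(\cdot\mid\xi_C)$.
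\begin{enumerate}[label=(\alph*)]
\item Up to a null set, $\cl I=\{\xi_C(D)=0\}$ if $\gamma=0$, and $\cl I=\emptyset$ if $\gamma>0$. Hence
\[
\mathbb P(\cl I)=e^{-\Lambda_C(D)}\,\1\{\gamma=0\},
\]
and $\xi_A\perp\xi_B\mid\xi_C$ if and only if $\Lambda_C(D)=\gamma=0$.
\item With the essential supremum taken with respect to $\Lambda_C$,
\[
\rho(\xi_A,\xi_B\mid\xi_C)=\max\Big\{\esssup_{z\in E_C^\sigma}\rho(K_z),\ \rho_M\Big\}.
\]
\end{enumerate}
\end{Thm}

This is the two-block case of Theorem \ref{Thm:realization}, together with Corollary \ref{Cor:rho}. In the setting of \eqref{eq:E1}, one may take $E_J^\infty=\{0_J\}$. The condition $\Lambda_C(D)=\gamma=0$ is then the kernel form of $A\perp B\mid C$ (see \cite[Theorem 4.4]{EIS} and \cite[Theorem 4.5(d)]{BR}). Thus \eqref{eq:BR} is the case $\mathbb P(\cl I)=1$ of (a), and also the case $\rho=0$ of (b). Proposition \ref{Pro:slab} expresses the general criterion through normalized restrictions, in the manner of Definition \ref{Def:EIS}.

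When $A\perp B\mid C$ fails, \eqref{eq:BR} gives dependence only with positive probability. For the exponent measures of extreme value theory, part (a) gives more.

\begin{Cor}\label{Cor:01}
In the setting of Definition \ref{Def:EIS}, let $A,B,C$ be nonempty and disjoint, and suppose that $\Lambda(t\,\cdot)=t^{-\alpha}\Lambda$ for some $\alpha>0$ and all $t>0$. If $A\perp B\mid C$ fails, then $\xi_A$ and $\xi_B$ are dependent given almost every realization of $\xi_C$.
\end{Cor}

Our last main result, Theorem \ref{Thm:ideal}, concerns the $k$-th product ideal of \cite[Definition 2.3.17]{BMM}, in which a set is bounded if at least $k$ coordinates stay away from zero on it. Such localizations occur in hidden regular variation, and Definition \ref{Def:EIS} is the case $k=1$. We prove \eqref{eq:BR} for partitions and every $k$, under a condition on the projections and a condition on the fibres over $y_C$. Examples show that neither can be omitted, even for homogeneous measures. We also give a variant of \eqref{eq:BR} that needs no condition on the fibres; for $k=1$ it holds for every $\Lambda$, explosive or not.

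We comment on the origin of the methods. The separation into a kernel part and a residual part follows \cite[Proposition 3.8]{BR}. After the collapse, the covariance argument used there would also yield the last assertion of Theorem \ref{Thm:intro}(a). That argument does not apply to a single realization, since the covariances contributed by different points may cancel. We use zeros of generating functions instead, a classical tool in the decomposition of probability laws \cite{LO}. The closest precedent for (b) is the formula of Chang and Chen \cite[Theorem 1.2]{CC} for the unconditional maximal correlation of a bivariate L\'evy process; $\rho_M$ is their constant $\mathrm{Op}(\nu)$. Our upper bounds combine tensorization, as in \cite{Wit}, with semigroup interpolation, as in \cite{BCLM,Led}.

Section \ref{Sec:prelim} collects preliminaries. Section \ref{Sec:proj} treats projections under an arbitrary mean measure, and Section \ref{Sec:ideal} treats test sets and product ideals.

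\section{Preliminaries}\label{Sec:prelim}

A measure is $s$-finite if it is a countable sum of finite measures. Every such measure is the mean measure of a Poisson point process \cite[Theorem 3.6]{LP}. As in \cite{BR}, the $\sigma$-field generated by a point process is the one generated by its counts in measurable sets. We use three facts from \cite[Chapter 5]{LP}. The image of a Poisson process is Poisson, with the image mean measure. Restrictions to disjoint sets are independent Poisson processes. If the mean measure is $\nu$ and each point $z$ independently receives a mark with law $K_z$, the marked process is Poisson with mean measure $\nu(dz)K_z(dx)$.

We also use disintegration \cite[Theorem 3.4]{Kal}: a measure on a product of two Borel spaces whose first marginal $\nu$ is $\sigma$-finite equals $\nu(dz)K_z(dx)$ for a $\nu$-a.e.\ unique probability kernel $K$. The following decomposition is known; see \cite[Theorem 7]{VO}.

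\begin{Lem}\label{Lem:split}
If $\nu$ is an $s$-finite measure on $E$, there is a measurable partition $E=E^\sigma\cup E^\infty$, unique up to null sets, such that $\nu$ is $\sigma$-finite on $E^\sigma$ and $\{0,\infty\}$-valued on $E^\infty$.
\end{Lem}
\begin{proof}
Write $\nu=\sum_n\nu_n$ with $\nu_n$ finite. Put $\mu=\sum_n2^{-n}\nu_n/(1+\nu_n(E))$ and $w=\sum_nd\nu_n/d\mu$. Then $\nu=w\mu$, and we take $E^\sigma=\{w<\infty\}$. Uniqueness holds because a set on which $\nu$ has both properties is null.
\end{proof}

\begin{Lem}\label{Lem:sign}
Let $\eta$ be a Poisson process with $\sigma$-finite mean measure $\nu$, and let $\phi\in L^1(\nu)$ and $b\in\R$. If $\int\phi\,d\eta+b\le0$ a.s., then $\phi\le0$ $\nu$-a.e.\ and $b\le0$.
\end{Lem}
\begin{proof}
Let $\varepsilon>0$. If $\nu(\phi>\varepsilon)>0$, the integral of $\phi$ over $\{\phi>\varepsilon\}$ with respect to $\eta$ is an unbounded nonnegative random variable. It is independent of the a.s.\ finite integral over the complement, which contradicts the hypothesis. Hence $\phi\le0$ a.e.

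Next choose $\delta>0$ with $\int_{|\phi|\le\delta}|\phi|\,d\nu<\varepsilon$. The events $\{\eta(|\phi|>\delta)=0\}$ and $\{\int_{|\phi|\le\delta}|\phi|\,d\eta<\varepsilon\}$ are independent and have positive probability. Therefore $b\le\varepsilon$.
\end{proof}

The next lemma is what rules out cancellation between points. Let $e_1,\dots,e_m$ be the standard basis of $\R^m$.

\begin{Lem}\label{Lem:poly}
Let $\psi$ be a real polynomial on $\R^m$, of degree at most one in each variable, with $\psi(0)=1$. Suppose there are countable sets $Z_1,\dots,Z_m\subset\R\setminus\{0\}$ such that every real zero $s$ of $\psi$ has $s_j\in Z_j$ for some $j$. Then $\psi(s)=\prod_j\psi(s_je_j)$.
\end{Lem}
\begin{proof}
We use induction on $m$, the case $m=1$ being trivial. Write $\psi(s)=a(s')+s_mb(s')$ with $s'\in\R^{m-1}$, so that $a(0)=1$. Suppose $b\not\equiv0$. For Lebesgue-a.e.\ $s'$ we have $b(s')\ne0$ and $s_j\notin Z_j$ for all $j<m$, and then $-a(s')/b(s')\in Z_m$. So for some $t\in Z_m$ the polynomial $a+tb$ vanishes on a set of positive measure, and hence identically. This gives $\psi(s)=a(s')(1-s_m/t)$.

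Thus, whether or not $b\equiv0$, we have $\psi(s)=a(s')\psi(s_me_m)$. Since $0\notin Z_m$, the induction hypothesis applies to $a=\psi(\cdot,0)$.
\end{proof}

\section{Projections under an arbitrary mean measure}\label{Sec:proj}

Let $E_0,E_1,\dots,E_m$ be Borel spaces, $m\ge2$, and let $\xi$ be a Poisson process with $s$-finite mean measure $\Lambda$ on their product. The marginals are denoted by $\Lambda_j$ and $\xi_j$. We condition on the index $0$.

\subsection{The conditional law}

Split $E_j=E_j^\sigma\cup E_j^\infty$ by applying Lemma \ref{Lem:split} to $\Lambda_j$. Choose sets $F_{h,j}\uparrow E_j^\sigma$, $h\ge1$, with $\Lambda_j(F_{h,j})<\infty$, and call a measurable subset of some $F_{h,j}$ \emph{bounded}. For measurable $H\subset E_j^\infty$, the count $\xi_j(H)$ is a.s.\ constant. So $\xi_j$ and its restriction $\xi_j^\sigma$ to $E_j^\sigma$ generate the same $\sigma$-field up to null sets. The process $\xi_j^\sigma$ lies a.s.\ in the Borel space of locally finite point measures, and statements about the conditional law of $\xi_j$ refer to $\xi_j^\sigma$.

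For $j\ge1$ let $\bar E_j=E_j^\sigma\cup\{\partial\}$, and let $\bar y_j$ equal $y_j$ on $E_j^\sigma$ and $\partial$ on $E_j^\infty$. Fix a countable ring $\cl C_j$ of bounded sets that contains every $F_{h,j}$ and generates the $\sigma$-field of $\bar E_j$. Points of $\bar E=\prod_{j\ge1}\bar E_j$ are denoted by $x$.

Define $K_z$, $z\in E_0^\sigma$, by disintegrating the image under $(y_0,\bar y_1,\dots,\bar y_m)$ of $\Lambda$ restricted to $\{y_0\in E_0^\sigma\}$. Let $M$ be the image under $(\bar y_1,\dots,\bar y_m)$ of $\Lambda$ restricted to $\{y_0\in E_0^\infty\}$. We write $K_zg=\int g\,dK_z$. The sets $\Delta_h=\bigcup_{j\ge1}\{x_j\in F_{h,j}\}$ satisfy
\begin{equation}\label{eq:finite}
\int_{E_0^\sigma}K_z(\Delta_h)\,\Lambda_0(dz)+M(\Delta_h)\le\sum_{j\ge1}\Lambda_j(F_{h,j})<\infty .
\end{equation}

Call a locally finite point measure $\omega=\sum_i\delta_{z_i}$ on $E_0^\sigma$ \emph{admissible} if $\sum_iK_{z_i}(\Delta_h)<\infty$ for every $h$. For such $\omega$, let $X_i\sim K_{z_i}$ be independent, and let $\eta$ be an independent Poisson process with mean measure $M$. Put
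\[
\zeta=\sum_i\delta_{X_i}+\eta,\qquad \zeta_j(H)=\zeta(x_j\in H),\quad H\subset E_j^\sigma .
\]
We write $Q_\omega$ for the law of $(\zeta_1,\dots,\zeta_m)$, and $\E_\omega$ for expectation in this construction.

\begin{Lem}\label{Lem:law}
The process $\xi_0^\sigma$ is a.s.\ admissible, and $Q_{\xi_0^\sigma}$ is a version of the conditional law of $(\xi_1^\sigma,\dots,\xi_m^\sigma)$ given $\xi_0$.
\end{Lem}
\begin{proof}
Admissibility follows from \eqref{eq:finite}. The restrictions of $\xi$ to $\{y_0\in E_0^\sigma\}$ and $\{y_0\in E_0^\infty\}$ are independent. After the collapse, the first has the law of a $K$-marking of $\xi_0^\sigma$, and the second projects to a Poisson process with mean measure $M$. Finally, conditioning on $\xi_0$ is the same as conditioning on $\xi_0^\sigma$.
\end{proof}

The count $\zeta(\Delta_h)$ is a Poisson variable plus a sum of independent Bernoulli variables with summable means, so all its exponential moments are finite. Independence and dominated convergence therefore give, for bounded real $g$ equal to $1$ off some $\Delta_h$,
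\begin{equation}\label{eq:pgf}
\E_\omega\prod_{x\in\zeta}g(x)=\exp\Big\{\int(g-1)\,dM\Big\}\prod_iK_{z_i}g .
\end{equation}
Here points are counted with multiplicity, and $\sum_i|K_{z_i}g-1|<\infty$. Similarly, for bounded $f,g$ vanishing off some $\Delta_h$,
\begin{equation}\label{eq:cov}
\Cov_\omega\Big(\int f\,d\zeta,\int g\,d\zeta\Big)=\int\Cov_{K_z}(f,g)\,\omega(dz)+\int fg\,dM ;
\end{equation}
compare \cite[Lemma 3.2]{BR}.

\subsection{Independence given a single realization}

Let $D$ be the set of $z\in E_0^\sigma$ for which $K_z$ is not the product of its $m$ marginals. It is measurable, since the product property can be tested on the countable rings $\cl C_j$. Put
\[
\gamma=M(x_j\ne\partial\text{ for at least two indices }j).
\]

\begin{Thm}\label{Thm:realization}
For every admissible $\omega$, the following statements are equivalent.
\begin{enumerate}[label=(\alph*)]
\item The processes $\zeta_1,\dots,\zeta_m$ are independent under $Q_\omega$.
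\item For all $F_j\in\cl C_j$, the counts $\zeta_1(F_1),\dots,\zeta_m(F_m)$ are independent under $Q_\omega$.
\item $\omega(D)=0$ and $\gamma=0$.
\end{enumerate}
Consequently, $\xi_1,\dots,\xi_m$ are independent under $\mathbb P(\cdot\mid\xi_0)$ with probability $e^{-\Lambda_0(D)}\1\{\gamma=0\}$.
\end{Thm}
\begin{proof}
The implication (a)$\Rightarrow$(b) is immediate.

\medskip\noindent$\bullet$ (b)$\Rightarrow$(c). Fix $F_j\in\cl C_j$. For $s\in\R^m$ put
\[
p_s(x)=\prod_j\big(1+s_j\1_{F_j}(x_j)\big),\qquad \psi_i(s)=K_{z_i}p_s .
\]
Each $\psi_i$ has degree at most one in each variable, and $\psi_i(0)=1$. By \eqref{eq:pgf},
\[
\Psi(s):=\E_\omega\prod_j(1+s_j)^{\zeta_j(F_j)}=\exp\Big\{\int(p_s-1)\,dM\Big\}\prod_i\psi_i(s),\qquad s\in\R^m .
\]
In particular,
\[
\Psi(te_j)=e^{tM(x_j\in F_j)}\prod_i\big(1+tK_{z_i}(x_j\in F_j)\big).
\]
An absolutely convergent product vanishes only when a factor does. So the zeros of $t\mapsto\Psi(te_j)$ form a countable set $Z_j\subset\R\setminus\{0\}$.

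By (b), $\Psi(s)=\prod_j\Psi(s_je_j)$. A zero $s$ of $\psi_i$ is a zero of $\Psi$, and so has $s_j\in Z_j$ for some $j$. Lemma \ref{Lem:poly} gives $\psi_i(s)=\prod_j\psi_i(s_je_j)$ for every $i$. Comparing coefficients, the events $\{x_j\in F_j\}$ are independent under each $K_{z_i}$.

For $s\in[0,\infty)^m$ all the factors $\psi_i$ are at least $1$. We may therefore cancel them from the identity $\Psi(s)=\prod_j\Psi(s_je_j)$, and obtain
\[
\int(p_s-1)\,dM=\sum_js_jM(x_j\in F_j).
\]
The coefficient of $s_js_l$ gives $M(x_j\in F_j,\,x_l\in F_l)=0$ for $j\ne l$.

The $\cl C_j$ are generating $\pi$-systems, so $z_i\notin D$ for every $i$. Taking $F_j=F_{h,j}$ and letting $h\to\infty$ gives $\gamma=0$.

\medskip\noindent$\bullet$ (c)$\Rightarrow$(a). Write $X_i=(X_{i1},\dots,X_{im})$. As $\omega(D)=0$, all the $X_{ij}$ are independent. As $\gamma=0$, the sets $\{x_j\ne\partial\}$ are disjoint up to $M$-null sets, so the restrictions of $\eta$ to them are independent. The process $\zeta_j$ is a function of $(X_{ij})_i$ and of the $j$-th restriction, which proves (a).

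\medskip
The final assertion follows from Lemma \ref{Lem:law} and $\mathbb P(\xi_0(D)=0)=e^{-\Lambda_0(D)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor:01}]
A scale-invariant set has mass $0$ or $\infty$. Hence \eqref{eq:E1} holds, and we may take $E_J^\infty=\{0_J\}$. Apply Theorem \ref{Thm:realization} to the image of $\Lambda$ under $(y_C,y_A,y_B)$. By homogeneity and uniqueness of disintegration, $K_{2z}$ is the image of $K_z$ under $x\mapsto2x$ for $\Lambda_C$-a.e.\ $z\ne0_C$. So $2D=D$ up to a null set, and $\Lambda_C(D)=2^{-\alpha}\Lambda_C(D)$. Thus $\Lambda_C(D)\in\{0,\infty\}$ and $\mathbb P(\cl I)\in\{0,1\}$. If $A\perp B\mid C$ fails, then \eqref{eq:BR} excludes the value $1$.
\end{proof}

\subsection{The strength of conditional dependence}

Let $I\subset\R$ be an open interval, and let $\Phi:I^m\to\R$ be continuously differentiable. Random elements $W_1,\dots,W_m$ satisfy the \emph{$\Phi$-inequality given $W_0$} if
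\begin{equation}\label{eq:Phi}
\E[\Phi(G_1,\dots,G_m)\mid W_0]\le\Phi\big(\E[G_1\mid W_0],\dots,\E[G_m\mid W_0]\big)\quad\text{a.s.}
\end{equation}
whenever each $G_j$ is a measurable function of $W_j$ with values in a compact subinterval of $I$. When $W_0$ is constant, we speak simply of the $\Phi$-inequality.

Call a measurable $g_j:\bar E_j\to I$ \emph{elementary} if it takes finitely many values and is constant outside a bounded set. For such functions write $g(x)=(g_j(x_j))_j$ and $u=(g_j(\partial))_j$, and put
\[
\cl A_\Phi(g)=\int\big[\Phi(g(x))-\Phi(u)-\nabla\Phi(u)\cdot(g(x)-u)\big]\,M(dx).
\]
This integral is finite by \eqref{eq:finite}.

\begin{Thm}\label{Thm:Phi}
Consider the following statements.
\begin{enumerate}[label=(\alph*)]
\item The processes $\xi_1,\dots,\xi_m$ satisfy the $\Phi$-inequality given $\xi_0$.
\item For $\Lambda_0$-a.e.\ $z\in E_0^\sigma$, the coordinates $x_1,\dots,x_m$ satisfy the $\Phi$-inequality under $K_z$. Moreover, $\cl A_\Phi(g)\le0$ for all elementary $g_1,\dots,g_m$.
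\end{enumerate}
Then (b) implies (a). The two are equivalent if $\Phi$ is a quadratic form on $\R^m$, or if $\Phi(u)=\pm\prod_ju_j^{c_j}$ on $(0,\infty)^m$ with $c\in\R^m$.
\end{Thm}
\begin{proof}
\noindent$\bullet$ (b)$\Rightarrow$(a). The counts $\xi_j(F)$, $F\in\cl C_j$, generate $\sigma(\xi_j)$ up to null sets. By martingale convergence and conditional dominated convergence, it suffices to prove \eqref{eq:Phi} when each $G_j$ depends on finitely many of them. So let $G_j=\varphi_j(\int\chi_j\,d\xi_j^\sigma)$, where $\chi_j:\bar E_j\to\{0,1\}^n$ is a vector of indicators of bounded sets, and $\varphi_j$ maps $\mathbb N_0^n$ into a compact subinterval of $I$. By Lemma \ref{Lem:law}, we may work under $Q_\omega$, with $\omega$ admissible and having no point in the exceptional null set of (b). Then
\begin{equation}\label{eq:sum}
\int\chi_j\,d\zeta_j=\int\chi_j(x_j)\,\eta(dx)+\sum_i\chi_j(X_{ij}).
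\end{equation}

We first treat the term involving $\eta$. Let $\Pi(t)=(\Pi_1(t),\dots,\Pi_m(t))$ be the compound Poisson process whose jump measure is the image of $M$ under $(\chi_j(x_j))_j$, with the origin removed. This measure is finite, and $\Pi(1)$ has the law of $(\int\chi_j(x_j)\,\eta(dx))_j$. Take arbitrary maps $f_j$ from $\mathbb N_0^n$ into a compact subinterval of $I$, and put $v_j(t,a)=\E f_j(a+\Pi_j(1-t))$. Kolmogorov's equation reads
\[
\partial_tv_j(t,a)=-\int\big[v_j(t,a+\chi_j(x_j))-v_j(t,a)\big]M(dx).
\]
The function $(t,a_1,\dots,a_m)\mapsto\Phi\big((v_j(t,a_j))_j\big)$ and its time derivative are bounded. Dynkin's formula therefore gives
\[
\E\Phi\big((f_j(\Pi_j(1)))_j\big)-\Phi\big((\E f_j(\Pi_j(1)))_j\big)=\int_0^1\E\,\cl A_\Phi(g^t)\,dt,
\]
where $g^t_j(x_j)=v_j(t,\Pi_j(t)+\chi_j(x_j))$. These functions are elementary, so the right side is at most zero. Thus $\Pi_1(1),\dots,\Pi_m(1)$ satisfy the $\Phi$-inequality.

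Next, suppose two independent tuples $(W_j)_j$ and $(W_j')_j$ each satisfy the $\Phi$-inequality. Then so do the pairs $(W_j,W_j')$: integrating one tuple at a time,
\[
\E\Phi\big((f_j(W_j,W_j'))_j\big)\le\E\Phi\big((\E[f_j(W_j,W_j')\mid W_j])_j\big)\le\Phi\big((\E f_j(W_j,W_j'))_j\big).
\]
Applying this repeatedly proves the required inequality with the sum in \eqref{eq:sum} truncated to $i\le N$. By admissibility, that sum a.s.\ has finitely many nonzero terms. Letting $N\to\infty$ proves (a).

\medskip\noindent$\bullet$ (a)$\Rightarrow$(b). We first show that, for each fixed elementary $g$,
\begin{equation}\label{eq:fixed}
K_z\Phi(g)\le\Phi(K_zg)\quad\text{for $\Lambda_0$-a.e.\ }z\in E_0^\sigma,\qquad\text{and}\qquad\cl A_\Phi(g)\le0 .
\end{equation}

Suppose $\Phi$ is a quadratic form. Adding constants to the $g_j$ does not affect \eqref{eq:fixed}, so assume $u=0$. Take $G_j=\int g_j\,d\xi_j^\sigma$. These variables are square-integrable, so \eqref{eq:Phi} extends to them by truncation. By Lemma \ref{Lem:law} and \eqref{eq:cov}, it becomes
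\begin{equation}\label{eq:sign}
\int\phi\,d\xi_0^\sigma+\cl A_\Phi(g)\le0\quad\text{a.s.},
\end{equation}
with $\phi(z)=K_z\Phi(g)-\Phi(K_zg)$.

Suppose instead that $\Phi(u)=\epsilon\prod_ju_j^{c_j}$ with $\epsilon=\pm1$. Multiplying the $g_j$ by positive constants does not affect \eqref{eq:fixed}, so assume $u=(1,\dots,1)$. Take $G_j=\exp\int\log g_j\,d\xi_j^\sigma$. All the $|\log G_j|$ are bounded by a constant multiple of one Poisson variable. So \eqref{eq:Phi} extends to the $G_j$ by truncation and conditional dominated convergence. Taking logarithms and using \eqref{eq:pgf}, we again obtain \eqref{eq:sign}, now with
\[
\phi(z)=\epsilon\Big[\log K_z\Big(\prod_jg_j^{c_j}\Big)-\sum_jc_j\log K_zg_j\Big].
\]

In both cases $|\phi(z)|$ is at most a constant times $K_z(\Delta_h)$ for some $h$. Hence $\phi$ is integrable by \eqref{eq:finite}, and Lemma \ref{Lem:sign} yields \eqref{eq:fixed}.

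It remains to find one null set that serves for all functions. There are countably many rational-valued elementary functions whose level sets belong to the algebra generated by $\cl C_j$. Outside one null set, the first inequality in \eqref{eq:fixed} holds for all of them. For each $z$, any measurable function with values in $[a,b]\subset I$, where $a,b$ are rational, is an $L^1(K_z)$-limit of such functions with values in $[a,b]$. Since $\Phi$ is Lipschitz on $[a,b]^m$, statement (b) follows.
\end{proof}

\begin{Cor}\label{Cor:rho}
For $m=2$, we have $\rho(\xi_1,\xi_2\mid\xi_0)=\max\{\esssup_z\rho(K_z),\rho_M\}$.
\end{Cor}
\begin{proof}
For $r\ge0$ take $\Phi(u)=2u_1u_2-r(u_1^2+u_2^2)$. Then \eqref{eq:Phi} reads
\[
2\Cov(G_1,G_2\mid W_0)\le r\big[\Var(G_1\mid W_0)+\Var(G_2\mid W_0)\big].
\]
Replacing $G_1$ by $tG_1$ for all rational $t$ shows that the $\Phi$-inequality is equivalent to \eqref{eq:rho}. Elementary functions vanishing at $\partial$ are dense among the square-integrable functions vanishing at $\partial$. The same scaling therefore shows that $\cl A_\Phi\le0$ is equivalent to $\rho_M\le r$. By Theorem \ref{Thm:Phi}, the two sides of the asserted identity have the same upper bounds $r$.
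\end{proof}

Power functions give all the conditional Brascamp--Lieb, or hypercontractive, inequalities between the projections. The second condition below has the form of the condition in Finner's generalized H\"older inequality \cite{Fin}.

\begin{Cor}\label{Cor:BL}
Let $c_1,\dots,c_m\ge0$ and $\Phi(u)=\prod_ju_j^{c_j}$. The projections $\xi_1,\dots,\xi_m$ satisfy the $\Phi$-inequality given $\xi_0$ if and only if the coordinates satisfy it under $K_z$ for $\Lambda_0$-a.e.\ $z\in E_0^\sigma$, and
\begin{equation}\label{eq:pack}
\sum_{j:\,x_j\ne\partial}c_j\le1\qquad\text{for $M$-a.e.\ }x .
\end{equation}
\end{Cor}
\begin{proof}
We must show that \eqref{eq:pack} is equivalent to $\cl A_\Phi\le0$, and we may assume $g_j(\partial)=1$. Under \eqref{eq:pack}, the weighted arithmetic--geometric mean inequality gives $\prod_jg_j^{c_j}\le1+\sum_jc_j(g_j-1)$ $M$-a.e.

Conversely, take $g_j=t>1$ on $F_{h,j}$ and $g_j=1$ elsewhere, and put $\kappa_h(x)=\sum_jc_j\1_{F_{h,j}}(x_j)$. Then $\cl A_\Phi(g)\le0$ says that $\int(t^{\kappa_h}-1)\,dM\le(t-1)\int\kappa_h\,dM$. The last integral is finite, so dividing by $t$ and letting $t\to\infty$ gives $M(\kappa_h>1)=0$. Now let $h\to\infty$.
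\end{proof}

\begin{Eg}
A H\"usler--Reiss exponent measure on $(0,\infty)^V$, $d\ge3$, has a density whose logarithm is $-\frac12(\log y)^\top\Theta\log y$ plus an affine function of $\log y$. Here $\Theta$ is positive semidefinite, with kernel spanned by $(1,\dots,1)$; see \cite[Example 2.6]{EIT}. For $C=V\setminus\{a,b\}$ we have $M=0$, and $K_z$ is log-normal with precision matrix $(\Theta_{vw})_{v,w\in\{a,b\}}$. The maximal correlation of a Gaussian pair is the absolute value of its correlation \cite{Lan}. Therefore
\[
\rho(\xi_a,\xi_b\mid\xi_C)=\frac{|\Theta_{ab}|}{\sqrt{\Theta_{aa}\Theta_{bb}}}.
\]
So the size of an entry of $\Theta$, and not only its vanishing, has an exact meaning for the Poisson process.
\end{Eg}

\section{Test sets and product ideals}\label{Sec:ideal}

We now take $m=2$ and relate the Poisson relation to normalized restrictions. Suppose $\Lambda$ is $\sigma$-finite. Choose $q>0$ with $q\Lambda$ finite, disintegrate $q\Lambda$, and divide by $q$. This gives
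\[
\Lambda(dy)=\mu(dy_0)\,\lambda_{y_0}(dy_1dy_2)
\]
with $\mu$ finite. We call the measures $\lambda_z$ the \emph{fibres}, and count the zero measure as a product measure. For any such representation we may take $E_0^\sigma=\{z:\lambda_z\text{ is finite}\}$. Two facts will be used repeatedly.
\begin{enumerate}[label=(F\arabic*)]
\item Let $R=R_0\times R_1\times R_2$ have finite positive mass. Then $Y_1\perp Y_2\mid Y_0$ under $P_R$ if and only if, for $\mu$-a.e.\ $z\in R_0$, the restriction of $\lambda_z$ to $R_1\times R_2$ is a finite product measure.
\item We have $\xi_1\perp\xi_2\mid\xi_0$ if, for $\mu$-a.e.\ $z$,
\begin{equation}\label{eq:star}
\text{$\lambda_z$ is a finite product measure,\quad or\quad $\lambda_z$ is infinite and $\lambda_z(E_1^\sigma\times E_2^\sigma)=0$.}
\end{equation}
The converse holds if $E_1^\infty$ and $E_2^\infty$ each contain at most one point.
\end{enumerate}
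Fact (F1) holds because the normalized restrictions of the fibres are the conditional laws under $P_R$. Fact (F2) follows from Theorem \ref{Thm:realization}. Indeed, $K_z$ is the normalized image of $\lambda_z$ under the collapse, which is injective in the case stated, and $\gamma=\int_{E_0^\infty}\lambda_z(E_1^\sigma\times E_2^\sigma)\,\mu(dz)$.

\begin{Lem}\label{Lem:fibre}
Let $\lambda$ be a measure on $E_1\times E_2$ carried by an increasing union of rectangles $R_h$, on each of which it is a finite product measure. If $\lambda$ is finite, it is a product measure. If $\lambda$ is infinite, then $\lambda(H_1\times H_2)=0$ whenever $\lambda(H_1\times E_2)$ and $\lambda(E_1\times H_2)$ are finite.
\end{Lem}
\begin{proof}
The measures $\lambda^h=\lambda(\cdot\cap R_h)$ increase to $\lambda$ and satisfy
\[
\lambda^h(H_1\times H_2)\,\lambda^h(E_1\times E_2)=\lambda^h(H_1\times E_2)\,\lambda^h(E_1\times H_2).
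\]
Both claims follow on letting $h\to\infty$.
\end{proof}

For $\mu$-a.e.\ $z$, the masses $\lambda_z(F_{h,1}\times E_2)$ and $\lambda_z(E_1\times F_{h,2})$ are finite for all $h$. For such $z$, any infinite restriction of $\lambda_z$ that satisfies the hypothesis of the lemma gives no mass to $E_1^\sigma\times E_2^\sigma$.

\subsection{The test sets determined by the measure}

A \emph{slab} is a set $\{y_j\in H\}$ with $j\in\{0,1,2\}$ and $0<\Lambda_j(H)<\infty$.

\begin{Pro}\label{Pro:slab}
Suppose $\Lambda(E_0^\infty\times E_1^\infty\times E_2^\infty)=0$. Then $\xi_1\perp\xi_2\mid\xi_0$ if and only if $\bar Y_1\perp\bar Y_2\mid Y_0$ under $P_R$ for every slab $R$.
\end{Pro}
\begin{proof}
Up to a null set, every slab has $H\subset E_j^\sigma$. We may therefore replace $\Lambda$ by its image under the collapse, and assume $E_1^\infty=E_2^\infty=\{\partial\}$. Countably many slabs carry $\Lambda$, so it is $\sigma$-finite. By (F2), the Poisson relation is equivalent to \eqref{eq:star} for a.e.\ $z$.

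Assume \eqref{eq:star}. If $\Lambda_0(H)<\infty$, a.e.\ fibre over $H$ is finite, and hence a product. If $H\subset E_1^\sigma$, the restriction of $\lambda_z$ to $H\times E_2$ is either a restriction of a product measure or is carried by $H\times\{\partial\}$. In both cases it is a product. The case $j=2$ is symmetric, and (F1) gives conditional independence on every slab.

Conversely, assume conditional independence on every slab. The sets $\{y_0\in F_{h,0}\}$ show that a.e.\ finite fibre is a product. By hypothesis, a.e.\ infinite fibre gives no mass to $(\partial,\partial)$. It is therefore infinite on $E_1^\sigma\times E_2$ or on $E_1\times E_2^\sigma$, say on the former. Lemma \ref{Lem:fibre}, applied to this restriction with $R_h=F_{h,1}\times E_2$, gives $\lambda_z(E_1^\sigma\times E_2^\sigma)=0$.
\end{proof}

\begin{Rem}
For a partition of $V$ and any measure as in Definition \ref{Def:EIS}, we may take $E_J^\infty\subset\{0_J\}$. The hypothesis of the proposition then holds automatically, and the bars may be dropped. Thus \eqref{eq:BR} is valid without \eqref{eq:E1} once slabs are used as test sets. Unlike the sets in Definition \ref{Def:EIS}, a slab may touch the origin; an example is $\{y_C=0_C\}$ when its mass is finite and positive.
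\end{Rem}

\subsection{Product ideals}

For $v\in V$, let $E_v$ be a Borel space with a distinguished point $o_v$ and measurable sets $L_{h,v}\uparrow E_v\setminus\{o_v\}$. Write $E_J=\prod_{v\in J}E_v$ and $o_J=(o_v)_{v\in J}$. Let $\cl U$ be a nonempty family of nonempty subsets of $V$, and put
\[
S_U=\{y:y_v\ne o_v\text{ for all }v\in U\},\qquad R_{h,U}=\{y:y_v\in L_{h,v}\text{ for all }v\in U\}.
\]
A set is \emph{$\cl U$-bounded} if it lies in $\bigcup_{U\in\cl U}R_{h,U}$ for some $h$. When $\cl U$ consists of all $k$-element subsets, this is the $k$-th product ideal. The setting of \cite{BR} is $k=1$.

Let $\Lambda$ be a measure on $E_V$ that is carried by $\bigcup_{U\in\cl U}S_U$ and is finite on $\cl U$-bounded sets. Let $\Lambda^U$ and $\xi^U$ be the restrictions of $\Lambda$ and $\xi$ to $S_U$. Fix a partition $A,B,C$ of $V$ with $A$ and $B$ nonempty. If $C=\emptyset$, then $E_C$ is a single point and $\xi_C$ records the total number of points. We use two conditions.
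\begin{itemize}
\item[(P)] The marginals $\Lambda_A$ and $\Lambda_B$ are $\sigma$-finite on $E_A\setminus\{o_A\}$ and $E_B\setminus\{o_B\}$, respectively.
\item[(X)] The space $E_C$ is a union of measurable sets $T_\infty$ and $T_U$, $U\in\cl U$, such that for every $U\in\cl U$ and every measurable $H\subset T_\infty$,
\[
\Lambda(y_C\in T_U,\ y\notin S_U)=0,\qquad \Lambda(y_C\in H,\ y\in S_U)\in\{0,\infty\}.
\]
\end{itemize}
Condition (X) asks for explosiveness only on those fibres that are not carried by a single $S_U$.

\begin{Thm}\label{Thm:ideal}
Consider the following statements.
\begin{enumerate}[label=(\alph*)]
\item $Y_A\perp Y_B\mid Y_C$ under $P_R$, for every $\cl U$-bounded product set $R=\prod_vR_v$ of positive mass.
\item $\xi_A^U\perp\xi_B^U\mid\xi_C^U$ for every $U\in\cl U$.
\item $\xi_A\perp\xi_B\mid\xi_C$.
\end{enumerate}
Statement (a) always implies (b), and it implies (c) under (X). Under (P), each of (b) and (c) implies (a). In particular, all three are equivalent under (P) and (X).
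\end{Thm}
\begin{proof}
Take $(E_0,E_1,E_2)=(E_C,E_A,E_B)$. A nonempty product set $R\subset\bigcup_UR_{h,U}$ lies in a single $R_{h,U}$. To see this, choose $y\in R$ with $y_v\notin L_{h,v}$ whenever $R_v\not\subset L_{h,v}$, and take $U$ with $y\in R_{h,U}$. Then $R_v\subset L_{h,v}$ for all $v\in U$.

Let $R_{h,U}^z$ be the section of $R_{h,U}$ at $y_C=z$. It is a rectangle, possibly empty. For a.e.\ $z$ it has finite $\lambda_z$-mass for all $h$ and $U$. By (F1), statement (a) is equivalent to the following:
\begin{equation}\label{eq:sections}
\text{for $\mu$-a.e.\ $z$, the restriction of $\lambda_z$ to every $R_{h,U}^z$ is a product measure.}
\end{equation}
The fibres $\lambda_z^U$ of $\Lambda^U$ are the restrictions of $\lambda_z$ to $\bigcup_hR_{h,U}^z$.

\medskip\noindent$\bullet$ (a)$\Rightarrow$(b). By \eqref{eq:sections}, Lemma \ref{Lem:fibre} applies to a.e.\ $\lambda_z^U$. It gives \eqref{eq:star} for the measure $\Lambda^U$, and (F2) gives (b).

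\medskip\noindent$\bullet$ (a)$\Rightarrow$(c) under (X). For a.e.\ $z\in T_U$ we have $\lambda_z=\lambda_z^U$, and Lemma \ref{Lem:fibre} gives \eqref{eq:star}. For a.e.\ $z\in T_\infty$, each $\lambda_z^U$ is zero or infinite, by (X) and the finiteness of $\mu$. Lemma \ref{Lem:fibre} then gives $\lambda_z^U(E_1^\sigma\times E_2^\sigma)=0$ for every $U$, where the sets $E_j^\sigma$ are those of $\Lambda$. Since $\lambda_z^U\le\lambda_z\le\sum_{U'}\lambda_z^{U'}$, the fibre $\lambda_z$ is zero or infinite and gives no mass to $E_1^\sigma\times E_2^\sigma$. So \eqref{eq:star} holds a.e., and (F2) gives (c).

\medskip\noindent$\bullet$ (b) or (c) $\Rightarrow$(a) under (P). Condition (P) passes to each $\Lambda^U$. For each of these measures we may thus take $E_1^\infty\subset\{o_A\}$ and $E_2^\infty\subset\{o_B\}$, so the converse in (F2) applies. Fix $h$ and $U$, and a typical $z$ with $R_{h,U}^z\ne\emptyset$. Let $\lambda=\lambda_z^U$ in case (b), and $\lambda=\lambda_z$ in case (c). Either way, $\lambda$ agrees with $\lambda_z$ on $R_{h,U}^z$.

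If $\lambda$ is a finite product measure, so is its restriction to $R_{h,U}^z$. Otherwise $\lambda$ is infinite and $\lambda(y_A\ne o_A,\,y_B\ne o_B)=0$. In that case $U\not\subset C$, since otherwise $R_{h,U}^z$ would be all of $E_A\times E_B$ and $\lambda$ would be finite. So $U$ meets $A$ or $B$, say $A$. On $R_{h,U}^z$ we then have $y_A\ne o_A$, and hence $y_B=o_B$ $\lambda$-a.e. The restriction is again a product measure, which proves \eqref{eq:sections}.
\end{proof}

\begin{Rem}
For $k=1$, condition (P) is automatic. Hence (a)$\iff$(b) characterizes the relation of Definition \ref{Def:EIS} for every $\Lambda$, with no explosiveness condition. Condition (X) holds as soon as $\Lambda(y_v\ne o_v,\,y_C=o_C)\in\{0,\infty\}$ for all $v\in A\cup B$: take $T_\infty=\{o_C\}$, $T_{\{v\}}=\{y_v\ne o_v\}$ for $v\in C$, and the other sets empty. This recovers \eqref{eq:BR} for partitions.

Condition (X) is automatic whenever one set $S_U$ carries $\Lambda$. This covers $k=d$, and it covers every $k$ when $\Lambda$ gives no mass to the sets $\{y_v=o_v\}$.
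\end{Rem}

\begin{Rem}
Condition (P) can always be enforced by thinning. Put $L_{0,v}=\emptyset$ and $\varepsilon_h=2^{-h}/(1+\sum_U\Lambda(R_{h,U}))$. Let $w_v=\varepsilon_h$ on $L_{h,v}\setminus L_{h-1,v}$ and $w_v(o_v)=1$, and put $w(y)=\prod_vw_v(y_v)$. Then $w\le\varepsilon_h$ on $R_{h,U}\setminus R_{h-1,U}$, so $w\Lambda$ is finite. Since $w$ is a positive product function, \eqref{eq:sections} holds for $w\Lambda$ exactly when it holds for $\Lambda$. Hence, for every $\cl U$ and $\Lambda$, statement (a) is equivalent to (b) for the process that retains each point $y$ of $\xi$ with probability $w(y)$.
\end{Rem}

We close by showing that neither condition can be omitted from the equivalence of (a) and (c), even for homogeneous measures. Let $d\ge3$, $E_v=[0,\infty)$, $o_v=0$ and $L_{h,v}=(1/h,\infty)$. Take $A=\{1\}$, $B=\{2\}$ and $C=\{3,\dots,d\}$, and use the $k$-th product ideal.

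\begin{Eg}[Without (P)]
Let $2\le k\le d$. On $(0,\infty)^k\times\{0\}^{d-k}$ put
\[
\Lambda(dy)=\prod_{v\le k}y_v^{-2}\,dy_v,\qquad \Lambda'(dy)=(1+\1\{y_1<y_2\})\,\Lambda(dy).
\]
Both measures are homogeneous and finite on $\cl U$-bounded sets. Both are carried by $S_{\{1,\dots,k\}}$, so they satisfy (X). Statement (a) holds for $\Lambda$ and fails for $\Lambda'$.

The marginals on $A$, $B$ and $C$ take only the values $0$ and $\infty$, and they are the same for the two measures. So every count of every projection is a.s.\ constant, and $(\xi_A,\xi_B,\xi_C)$ has the same law under $\Lambda$ and $\Lambda'$. In particular, (c) holds for $\Lambda'$. More generally, for $k\ge2$ no property of the joint law of these projections can characterize (a) for all measures.
\end{Eg}

\begin{Eg}[Without (X)]
Let $2\le k\le d-1$, and let $a\in\{0,1\}^C$ have exactly $k-1$ nonzero entries. Let $\Lambda$ be the sum of the images of $t^{-2}dt$, $t>0$, under $t\mapsto(t,0,ta)$ and $t\mapsto(0,t,ta)$. This measure is homogeneous and satisfies (P). Each $R_{h,U}$ meets at most one of the two rays, and on a ray $y_C$ determines $y$. Hence (a) holds.

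However, given $y_C=ta$, the pair $(y_1,y_2)$ has law $\frac12(\delta_{(t,0)}+\delta_{(0,t)})$, which is not a product. Thus $\Lambda_C(D)=\infty$. By Theorem \ref{Thm:realization}, $\xi_A$ and $\xi_B$ are dependent given almost every realization of $\xi_C$.
\end{Eg}

\end{document}
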